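# Functional linear regression with diffusion errors: infill rates and endogeneity without instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the operator $\Pi$ in $Y=\Pi Z+U$ from $n$ curves when $Y$ is recorded exactly at $m$ points. The error is a diffusion whose level is a smooth, possibly time-varying function of its volatility. We assume a sub-Gaussian regressor with eigenvalues at most $j^{-b}$, a source condition of order $\beta\le2$, smoothness of order $r$ in the response argument, and $m$ in a polynomial range of $n$ that widens with $r$. If $Z$ is independent of $U$, the squared error can be reduced to $(nm)^{-b\beta/(b\beta+b+1)}+n^{-1}m^{-(b-1)/(2b)}+n^{-b(\beta\wedge1)}$ without knowing the drift or the volatility function. If $Z$ depends on $U$ arbitrarily, and $\beta\le1$ or $m\le n^{3/2}$, the rate $m^{-\beta/(\beta+1)}+n^{-b(\beta\wedge1)}$ is attained with no instrument when the volatility function is known. When it is unknown, the same holds under a support condition with $m^{1-2/r}$ in place of $m$. Both rates in $(n,m)$ are lower bounds even for a known square-root diffusion. With Gaussian errors of the same covariance, refining the grid does not improve the rate and the endogenous problem has no uniformly consistent solution.

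*JEL classification:* C13, C14

*Keywords:* Functional regression, Infill asymptotics, Endogeneity, Minimax lower bound, Tikhonov regularization

## 1. Introduction

Economic curves are recorded on ever finer grids, and their fluctuations often grow with their level. A fine grid reveals the local size of these fluctuations. It may therefore carry information about the regression error itself. We ask how much this information is worth when one curve is regressed on another.

Benatia, Carrasco and Florens (2017), hereafter BCF, estimate $\Pi$ in $Y=\Pi Z+U$ by Tikhonov regularization. In their analysis a fine grid is at best harmless, and an endogenous regressor calls for a functional instrument. Their simulations use the Gaussian error $dU=-U\,ds+dB$. Consider instead
$$dU=-U\,ds+\sqrt{1+\kappa U}\,dB. \tag{1}$$
This process has the same covariance operator, so their estimator has the same mean-square error under both laws when $Z$ is independent of $U$. The best possible rates are very different.

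The table gives minimax rates for the squared Hilbert–Schmidt error. It takes $b=2$ (as for a Brownian regressor), $\beta=1$, a known error law, and $\kappa=2/\sqrt d$ for any fixed integer $d\ge5$.

| Error | Regressor | $m=n$ | $m=n^4$ |
|---|---|---|---|
| Gaussian | independent of $U$ | $n^{-2/5}$ | $n^{-2/5}$ |
| Process (1) | independent of $U$ | $n^{-4/5}$ | $n^{-2}$ |
| Gaussian | endogenous, no instrument | $1$ | $1$ |
| Process (1) | endogenous, no instrument | $n^{-1/2}$ | $n^{-2}$ |

The rate $n^{-2}$ cannot be beaten even if $U=0$.

Optimal rates over classes that contain Gaussian errors are well understood. See Hall and Horowitz (2007) and Blanchard and Mücke (2018) for a scalar response, and Imaizumi and Kato (2018) and Meunier et al. (2024) for a functional one. For noisy discrete data, Cai and Yuan (2011) treat the mean function and Yan and Yao (2026) treat regression. Their rates stop improving once the sampling is dense. Florens and Van Bellegem (2015) and Seong and Seo (2021) handle functional endogeneity with instruments. Rigobon (2003) and Lewbel (2012) use heteroskedasticity in place of excluded instruments, but they need observed variance shifters and covariance restrictions. Our endogenous model restricts only the two marginal laws.

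We borrow several ideas. Parameters of a diffusion coefficient can be estimated at rate $\sqrt m$ on a fixed interval (Dohnal, 1987; Genon-Catalot and Jacod, 1993). Block estimates of volatility are inserted into smooth functions by Jacod and Rosenbaum (2013), and higher-order differences are used by Istas and Lang (1997). Im and Schmidt (2008) add functions of non-Gaussian residuals as regressors, which improves a constant. Cui et al. (2021) describe the passage of ridge prediction from noisy to noiseless rates.

The contribution here is the pair of joint rates in $(n,m)$, with their lower bounds and with estimators for an unknown, time-varying volatility function. In this generality one curve cannot reveal its own signal, even when observed continuously (Remark 4.1), so the curves have to be pooled.

Section 2 sets out the model and the first estimator. Section 3 gives its rate and the lower bounds. Section 4 allows endogeneity, and Section 5 concludes. All proofs are in the Appendix.

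## 2. The model and estimator

### 2.1. The model

Let $\mathcal F$ be an infinite-dimensional separable Hilbert space, and let
$$Y_i=\Pi Z_i+U_i,\qquad i=1,\dots,n,$$
where the pairs $(Z_i,U_i)$ are i.i.d. in $\mathcal F\times C[0,1]$. We observe $Z_i$ and $Y_i(s_j)$ for $s_j=j/m$, $j=1,\dots,m$. The loss is $\|\hat\Pi-\Pi\|_{HS}^2$ for operators from $\mathcal F$ to $L^2[0,1]$.

Fix $b>1$, $0<\beta\le2$, $\nu\ge1$, $L\ge3$ and an integer $r\ge3$. Let $V$ be the covariance operator of $Z$.

**Assumption 1.** $EZ=0$, the $j$th eigenvalue of $V$ is at most $j^{-b}$, and $E e^{\langle Z,x\rangle}\le e^{\nu^2\langle Vx,x\rangle/2}$ for all $x$.

**Assumption 2.** $\Pi=RV^{\beta/2}$, where $R$ maps $\mathcal F$ into the Sobolev space $H^{r+1}[0,1]$ with Hilbert–Schmidt norm at most one.

This is the source condition of BCF with a Sobolev range. It makes the signal smoother than the error.

Let $\mathcal H$ be the Hilbert space of functions $f(s,x)$ on $[0,1]\times[0,\infty)$ with
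$$\|f\|_{\mathcal H}^2=\sum_{|\gamma|\le 2r+2}\iint(\partial^\gamma f)^2(1+x)^{-2L}\,ds\,dx<\infty .$$
Sobolev embedding on unit squares gives
$$|\partial^\gamma f(s,x)|\le C\|f\|_{\mathcal H}(1+x)^L\qquad(|\gamma|\le2r). \tag{2}$$

**Assumption 3.** $EU=0$ and $dU=a\,ds+\sigma\,dB$, where $B$ is a Brownian motion for a filtration $(\mathcal G_s)$ and the processes $a$ and $\sigma\ge0$ are progressively measurable. For every $q<\infty$ and all $s,t$,
$$\|a(s)\|_{L^q}+\|\sigma(s)\|_{L^q}\le L_q,\qquad \|\sigma(t)-\sigma(s)\|_{L^q}\le L_q|t-s|^{1/2}.$$
Moreover, $U(s)=h(s,\sigma(s))$ for a nonrandom $h$ with $\|h\|_{\mathcal H}\le L$.

Thus $h(s,\cdot)$ inverts the diffusion coefficient. The drift may depend on the whole past. The assumption concerns only the law of $U$, and $Z$ need not be adapted to $(\mathcal G_s)$.

For the examples, let $X$ be the stationary Gaussian process in $\mathbb R^d$ with mean zero and covariance $e^{-|t-s|/2}I_d$.

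**Example 1.** Let $d\ge5$ and $U=(|X|^2-d)/(2\sqrt d)$. By Itô's formula, $U$ solves (1) with $\kappa=2/\sqrt d$. Here $\sigma=|X|/\sqrt d$ and $h(s,x)=\sqrt d(x^2-1)/2$. The covariance is $e^{-|t-s|}/2$. This is also the covariance of the stationary solution of $dU=-U\,ds+dB$, which we call *the Gaussian error*.

**Example 2.** Let $d=1$ and $U=e^X-e^{1/2}$. Here $\sigma=e^X$ and $h(s,x)=x-e^{1/2}$.

Both examples satisfy Assumption 3 for every $r$, with suitable constants. The Gaussian error does not.

Our upper bounds hold as $n\to\infty$ with
$$n^{3b/(2r)}\le m\le n^{2r-1}. \tag{3}$$
Any polynomial growth of $m$ is covered if $r$ is large enough. The lower bounds do not need (3).

### 2.2. The estimator

Divide the grid into consecutive blocks of between $\lceil\sqrt m\rceil$ and $2\lceil\sqrt m\rceil$ points. Let $\nabla^r$ be the $r$th forward difference on the grid, and put $c_r=\sqrt{\pi/2}\binom{2r-2}{r-1}^{-1/2}$. On each block, define $\hat\sigma_i$ as the average of $c_r\sqrt m\,|\nabla^rY_i(s_j)|$ over the differences lying inside that block.

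Write $\langle f,g\rangle_m=m^{-1}\sum_jf(s_j)g(s_j)$. Let $\phi_1,\dots,\phi_K$, with $K=\lceil m^{1/3}\rceil$, be the orthonormal polynomials for this product, $\phi_k$ having degree $k-1$. Give $\mathbb R^n$ the norm $\|u\|_n^2=n^{-1}\sum u_i^2$, and set
$$y_k=(\langle Y_i,\phi_k\rangle_m)_i,\qquad \mathbf Z\theta=(\langle Z_i,\theta\rangle)_i,\qquad G_kf=(\langle f(\cdot,\hat\sigma_i(\cdot)),\phi_k\rangle_m)_i .$$
The sample covariance operator is $\hat V=\mathbf Z^*\mathbf Z$. Define
$$(\hat\theta_k,\hat f_k)=\arg\min_{\theta\in\mathcal F,\,f\in\mathcal H}\ \|y_k-\mathbf Z\theta-G_kf\|_n^2+k^2\alpha\|\theta\|^2+m^{-1}\|f\|_{\mathcal H}^2, \tag{4}$$
$$\hat\Pi z=\sum_{k\le K}\langle\hat\theta_k,z\rangle\phi_k. \tag{5}$$
This is a Tikhonov regression in which the estimated volatility supplies a second functional regressor. Each $k$ requires one $n\times n$ linear system.

We put $\alpha_0=C_0n^{-b}$. The constants $C_0$ and $c_0$, which depend only on $(b,\nu)$, are fixed in Lemma 9.

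## 3. Rate of convergence and lower bounds

For $J\ge1$, let
$$\rho(n,J)=(nJ)^{-\frac{b\beta}{b\beta+b+1}}+n^{-1}J^{-\frac{b-1}{2b}}+n^{-b(\beta\wedge1)} .$$

**Proposition 1.** *Suppose that Assumptions 1–3 and (3) hold and that $Z$ is independent of $U$. Take $\alpha=\alpha_0\vee\min\{(nm)^{-b/(b\beta+b+1)},m^{-1/2}\}$. Then, uniformly over this class,*
$$\|\hat\Pi-\Pi\|_{HS}^2=O_p(\rho(n,m)).$$

We call a rate $\rho$ a *lower bound* on a class if, for some $c>0$ and all large $n$, every estimator has $\Pr(\|\hat\Pi-\Pi\|_{HS}^2\ge c\rho)\ge c$ at some member of the class.

Let $\mathbf U=(U(s_j))_{j\le m}$ and $\mathbf 1=(1,\dots,1)$. We say that the error has *information at most $J$* if there is a centered variable $\Lambda$ with $E\Lambda^2\le J$ such that
$$E[\mathbf 1\cdot\nabla\chi(\mathbf U)]=E[\chi(\mathbf U)\Lambda]\quad\text{for all }\chi\in C_b^1(\mathbb R^m). \tag{6}$$
This bounds the Fisher information for a vertical shift of the curve.

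**Proposition 2.** *Fix a known law for $U$. Consider the class given by Assumptions 1 and 2 with $Z$ Gaussian and independent of $U$.*

*(i) Whatever the law of $U$, $n^{-b(\beta\wedge1)}$ is a lower bound.*

*(ii) If the error has information at most $J\ge1$, then $\rho(n,J)$ is a lower bound.*

**Lemma 3.** *The information is at most $Cm$ in Examples 1 and 2, and at most $C$ for the Gaussian error.*

**Corollary 4.** *Suppose that Assumptions 1 and 2 and (3) hold and that $Z$ is independent of $U$. The minimax rate is $\rho(n,m)$ in Examples 1 and 2, and $n^{-b\beta/(b\beta+b+1)}$ for the Gaussian error. In Example 1, the latter rate remains a lower bound for estimators that are affine in the responses given the regressors.*

The last statement covers the estimator of BCF with any $\alpha$ that is nonrandom or depends only on the regressors.

**Remark 3.1.** The last term of $\rho(n,m)$ dominates once $m\ge n^{2b}$. It is smaller than $1/n$ when $b\beta>1$. By Proposition 2(i), no assumption on the law of an independent error can give a further improvement.

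**Remark 3.2.** For $1<\beta\le2$, BCF state the rate $n^{-\beta/(\beta+1)}$. By Corollary 4 this cannot hold uniformly under the Gaussian error. Their proof bounds $\operatorname{tr}\{\hat V(\hat V+\alpha)^{-2}\}$ by $C/\alpha$, whereas its population counterpart has order $\alpha^{-1-1/b}$ when the eigenvalues are $j^{-b}$. We therefore use the slower, classical rate as the benchmark.

## 4. Case where Z is endogenous and no instrument is available

The joint law of $(Z,U)$ is now unrestricted. Estimator (4) is unsuitable, because $Z$ may be collinear with the added regressors. We first learn $h$ from the fact that $Y_i-h(\cdot,\sigma_i)$ is smooth. If $h$ is known, take $\hat h=h$ and skip Step 1.

*Step 1.* Let $\ell=\lceil m^{2r/(2r+1)}\rceil$ and $\Delta=\ell/m$. For $l=1,\ell+1,2\ell+1,\dots$, as long as the indices stay in the grid, define
$$A_l(x)=\frac1\ell\sum_{j=l}^{l+\ell-1}\sum_{p=0}^r(-1)^p\binom rp x(s_{j+p\ell}).$$
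We call the points entering $A_l$ its window. Let $\hat h$ be the minimizer of least norm, over $\|f\|_{\mathcal H}\le L$, of
$$\mathcal R(f)=\frac1n\sum_i\sum_lA_l\big(Y_i-f(\cdot,\hat\sigma_i)\big)^2 .$$

*Step 2.* Discard the $\lfloor c_0n\rfloor$ curves with the largest values of $\max_j|\log\hat\sigma_i(s_j)|$. Let $Q$ be the orthogonal projection onto the vectors that vanish at the discarded indices and sum to zero.

*Step 3.* Define $\hat\Pi^e$ by (5), with
$$\hat\theta_k=\hat V(\hat V+k^2\alpha)^{-1}\bar\theta_k,\qquad \bar\theta_k=(\mathbf Z^*Q\mathbf Z+\alpha_0)^{-1}\mathbf Z^*Q(y_k-G_k\hat h).$$

Step 1 needs the following support condition, which holds in both examples.

**Assumption 4.** The paths of $\sigma$ are continuous and positive. On each compact subset of $(0,\infty)$, $|\partial_xh(s,\cdot)|$ and the density of $\sigma(s)$ are bounded away from zero, uniformly in $s$.

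Let
$$\rho^e(n,J)=J^{-\frac{\beta}{\beta+1}}+n^{-b(\beta\wedge1)}.$$

**Proposition 5.** *Suppose that Assumptions 1–3 and (3) hold, and that $\beta\le1$ or $m\le n^{3/2}$. If $h$ is known, put $\tilde m=m$. If $h$ is unknown, add Assumption 4 and put $\tilde m=m^{1-2/r}$. Take $\alpha=\alpha_0\vee\tilde m^{-1/(\beta+1)}$. Then*
$$\|\hat\Pi^e-\Pi\|_{HS}^2=O_p(\rho^e(n,\tilde m)).$$
*For each marginal law of $U$, this is uniform over $\Pi$ and over the joint laws of $(Z,U)$.*

**Proposition 6.** *Fix a known law for $U$ with information at most $J\ge1$. On the class given by Assumptions 1 and 2 with unrestricted dependence, $\rho^e(n,J)$ is a lower bound.*

In Examples 1 and 2, and in the range covered by Proposition 5, the minimax rate with known $h$ is therefore $\rho^e(n,m)$. Not knowing $h$ costs at most a factor $m^{2/r}$. For the Gaussian error the lower bound is a positive constant.

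**Remark 4.1.** In Example 2, a curve with zero signal is $e^X-e^{1/2}$. For a smooth function $c$, the curve $e^{X+c}-e^{1/2}$ is the sum of the signal $e^{1/2}(e^c-1)$ and the error $e^c(e^X-e^{1/2})$. This error also satisfies Assumptions 3 and 4, with suitable constants. The two curves have equivalent laws by the Cameron–Martin theorem. Hence, with $h$ unknown, the signal cannot be recovered consistently from one curve.

**Remark 4.2.** With $m=n$ and $h$ known, the rate is $n^{-\beta/(\beta+1)}$. This is faster than the best rate under exogeneity and Gaussian errors.

**Remark 4.3.** The first term of $\rho^e$ does not involve $n$. The proof of Proposition 6 exhibits two observationally equivalent structures whose operators are at this squared distance. Only a finer grid can reduce it.

## 5. Conclusion

The classical rate and the need for instruments both reflect the bounded information that a Gaussian curve carries about its level. For the diffusions in our examples this information grows in proportion to $m$, and the rate improves until it reaches that of a noiseless regression.

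Several questions remain open.

- We do not know whether the factor $m^{2/r}$ can be removed in the endogenous case, nor the exact endogenous rate when $\beta>1$ and $m>n^{3/2}$.
- The model excludes measurement error in $Y$ and an additional independent smooth error component.
- The estimators use $b,\beta,\nu,r$ and $L$. We have not studied a data-driven choice.

## Appendix. Proofs

The constants $c$ and $C$ may change from line to line, and $n$ is large. We write $O_q(x)$ for a variable whose $L^q$ norm is at most $C_qx$ for every $q$.

Define $\theta_k\in\mathcal F$ by $\langle\theta_k,z\rangle=\langle\Pi z,\phi_k\rangle_m$. Then $y_k=\mathbf Z\theta_k+u_k$ with $u_k=(\langle U_i,\phi_k\rangle_m)_i$. We begin with four lemmas.

**Lemma 7.** *We have $\theta_k=V^{\beta/2}w_k$ with $\|w_k\|\le Ck^{-r}$. Under (3), any estimator of the form (5) satisfies*
$$\|\hat\Pi-\Pi\|_{HS}^2\le4\sum_k\|\hat\theta_k-\theta_k\|^2+Cn^{-b}.$$

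**Proof.** A polynomial $P$ of degree less than $K$ satisfies Markov's inequality $\|P'\|_{L^2}\le CK^2\|P\|_{L^2}$. Hence
$$\big|\|P\|_m^2-\|P\|_{L^2}^2\big|\le m^{-1}\!\int|(P^2)'|\le\tfrac12\|P\|_{L^2}^2 .$$
By Jackson's theorem, each $f\in H^{r+1}\subset C^r$ is within $Ck^{-r}\|f\|_{H^{r+1}}$, in the supremum norm, of a polynomial of degree less than $k$. It follows that
$$|\langle f,\phi_k\rangle_m|\le Ck^{-r}\|f\|_{H^{r+1}},\qquad \Big\|f-\sum_{k\le K}\langle f,\phi_k\rangle_m\phi_k\Big\|_{L^2}\le CK^{-r}\|f\|_{H^{r+1}}.$$
Apply these bounds to the images of an orthonormal basis under $R$ and $\Pi$ respectively, and sum the squares. Finally, $K^{-2r}\le n^{-b}$ by (3). ∎

Let $\sigma^\circ$ be the block estimate computed from $U$ in place of $Y$. Since $\|\Pi Z\|_{C^r}\le C\|Z\|$,
$$\max_j|\hat\sigma(s_j)-\sigma^\circ(s_j)|\le Cm^{1/2-r}\|Z\|=O_q(m^{1/2-r}). \tag{7}$$

**Lemma 8.** *We have $\sigma^\circ(s_j)-\sigma(s_j)=O_q(m^{-1/4})$. For every nonrandom $\phi$,*
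$$E\langle U-h(\cdot,\sigma^\circ),\phi\rangle_m^2\le C\|\phi\|_m^2/m .$$
*Both statements also hold for $\hat\sigma$, whatever the dependence between $Z$ and $U$.*

**Proof.** Fix a block starting at time $t$. A bar denotes the average over the indices used in its estimate.

Let $\zeta_j=c_r\sqrt m|\nabla^rB(s_j)|$. This variable has mean one, is independent of $\mathcal G_{s_j}$, and is $\mathcal G_{s_{j+r}}$-measurable. The Burkholder–Davis–Gundy inequality gives
$$\nabla^rU(s_j)=\sigma(s_j)\nabla^rB(s_j)+O_q(1/m).$$
Thus $\sigma^\circ=\bar\sigma+M+O_q(m^{-1/2})$, where $M$ is the average of $\sigma(s_j)(\zeta_j-1)$. Splitting the indices modulo $r$ writes $M$ as a sum of $r$ martingale sums. Therefore $E(M|\mathcal G_t)=0$ and $M=O_q(m^{-1/4})$. This proves the first claim.

Put $h_x=\partial_xh(t,\sigma(t))$. Let $s$ be in the block, and let $x$ be $\sigma^\circ$ or $\sigma(s)$. Taylor's formula and (2) give
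$$h(s,x)=U(t)+h_x\,(x-\sigma(t))+O_q(m^{-1/2}).$$
Averaging over the second choice and subtracting from the first, we obtain $h(s_j,\sigma^\circ)=\bar U+h_xM+O_q(m^{-1/2})$. With $I_j=\int_t^{s_j}\sigma\,dB$,
$$U(s_j)-h(s_j,\sigma^\circ)=(I_j-\bar I-h_xM)+O_q(m^{-1/2}).$$
The term in parentheses is $O_q(m^{-1/4})$, is centered given $\mathcal G_t$, and is known at the end of the block. Different blocks are therefore orthogonal. Their contribution to the second moment is at most
$$Cm^{-1/2}\sum_{\text{blocks}}\Big(m^{-1}\sum_{j\in\text{block}}|\phi(s_j)|\Big)^2\le C\|\phi\|_m^2/m .$$
The remainder obeys the same bound by Minkowski's inequality. The statements for $\hat\sigma$ follow from (2), (7) and Hölder's inequality. ∎

By Assumption 1, $N(\alpha):=\operatorname{tr}V(V+\alpha)^{-1}\le C\alpha^{-1/b}$.

**Lemma 9.** *There are $C_0$ and $c_0\in(0,1/2)$ with the following properties.*

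*(a) With probability tending to one, $\frac34(V+\alpha_0)\le\hat V+\alpha_0\le\frac54(V+\alpha_0)$.*

*(b) For each nonrandom projection $P$ of rank at most $c_0n+1$, the inequality $\mathbf Z^*P\mathbf Z\le\frac14(V+\alpha_0)$ fails with probability at most $e^{-n/(100\nu^2)}$.*

*(c) $\binom n{\lfloor c_0n\rfloor}\le e^{n/(200\nu^2)}$.*

On the events in (a) and (b), we have
$$\mathbf Z^*(I-P)\mathbf Z+\alpha\ge\tfrac12(V+\alpha)\quad\text{for all }\alpha\ge\alpha_0. \tag{8}$$

**Proof.** The covariance $\Sigma$ of $\tilde Z_i=(V+\alpha_0)^{-1/2}Z_i$ has norm at most one and trace $N\le CC_0^{-1/b}n$. For such sub-Gaussian vectors, Koltchinskii and Lounici (2017, Theorem 9) give
$$\|\hat\Sigma-\Sigma\|\le C_\nu\big\{\sqrt{(N+t)/n}+(N+t)/n\big\}$$
with probability at least $1-e^{-t}$, for $t\ge1$. Take $t=\sqrt n$ and $C_0$ large to obtain (a).

For a Euclidean unit vector $v$, the sum $\sum v_i\tilde Z_i$ satisfies the same sub-Gaussian bound as $\tilde Z_1$. Integrating that bound against a Gaussian vector, first in finite dimensions, gives
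$$E\exp\Big(\big\|\textstyle\sum_i v_i\tilde Z_i\big\|^2/4\nu^2\Big)\le\det(I-\Sigma/2)^{-1/2}\le e^{N/2}.$$
If the inequality in (b) fails, this squared norm exceeds $n/16$ at some point of a $1/2$-net of the unit sphere in the range of $P$. That event has probability at most $5^{c_0n+1}e^{N/2-n/(64\nu^2)}$. Taking $c_0$ small and $C_0$ large gives (b) and (c). ∎

The next lemma is a weighted form of the usual ridge decomposition; compare Caponnetto and De Vito (2007).

**Lemma 10.** *Let $u\in\mathbb R^n$ and $0\le Q\le I$ be nonrandom, with $\operatorname{tr}Q\ge n/4$. Let $\theta=V^{\beta/2}w$, $\alpha\ge\alpha_0$, $S=\mathbf Z^*Q\mathbf Z$ and $\tilde\theta=(S+\alpha)^{-1}\mathbf Z^*Q(\mathbf Z\theta+u)$. For $\mathcal A=\{S+\alpha\ge\frac14(V+\alpha)\}$,*
$$E\,1_{\mathcal A}\|\tilde\theta-\theta\|^2\le C\Big(\alpha^\beta+\frac{\alpha^{1-1/b}}n\Big)\|w\|^2+\frac{C\|Qu\|_n^2}{n\alpha^{1+1/b}} .$$

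**Proof.** Put $\tau=\operatorname{tr}Q/n$ and $\delta=\alpha(\tau V+\alpha)^{-1}\theta$. Spectral calculus gives
$$\|\delta\|^2\le C\alpha^\beta\|w\|^2,\qquad \|V^{1/2}\delta\|^2\le C\alpha^{1+(\beta\wedge1)}\|w\|^2.$$
We have $(S+\alpha)(\tilde\theta-\theta+\delta)=\xi$, where $\xi=(S-\tau V)\delta+\mathbf Z^*Qu$ and
$$(S-\tau V)\delta=\frac1n\sum_{i,l}Q_{il}\{Z_i\langle Z_l,\delta\rangle-EZ_i\langle Z_l,\delta\rangle\}.$$
Terms with different unordered pairs $\{i,l\}$ are orthogonal, and $\sum Q_{il}^2\le n$. The fourth-moment bound implied by Assumption 1 then yields
$$E\|(V+\alpha)^{-1/2}\xi\|^2\le Cn^{-1}N(\alpha)\big(\|V^{1/2}\delta\|^2+\|Qu\|_n^2\big).$$
On $\mathcal A$, $\|(S+\alpha)^{-1}\xi\|^2\le4\alpha^{-1}\|(V+\alpha)^{-1/2}\xi\|^2$. The result follows, using $N(\alpha)\le Cn$ when $\beta\le1$. ∎

**Proof of Proposition 1.** Let $G_k^\circ$ and $\theta_k^\circ$ be the versions of $G_k$ and $\hat\theta_k$ that use $\sigma_i^\circ$. We first study $\theta_k^\circ$.

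Minimizing over $f$ produces the weight $Q_k=(I+mG_k^\circ G_k^{\circ*})^{-1}$, since
$$\langle x,Q_kx\rangle_n=\min_f\big\{\|x-G_k^\circ f\|_n^2+m^{-1}\|f\|_{\mathcal H}^2\big\}. \tag{9}$$
This weight depends only on the errors. Taking $f=h$ and using Lemma 8 gives
$$E\|Q_ku_k\|_n^2\le E\langle u_k,Q_ku_k\rangle_n\le C/m.$$

Next we show that $Q_k$ removes few directions. Let $p=\lfloor\sqrt{c_0n}/(2r)\rfloor$. Divide $[0,1]\times[0,\infty)$ into $p^2$ cells, uniformly in $s$ and in $x/(1+x)$. A point $x$ is within $(1+x)^2/p$ of the lower endpoint of its cell.

On each cell, replace $f$ by its Taylor polynomial of degree $2r-1$ at the lower corner. By (2), the error is at most $C\|f\|_{\mathcal H}\,p^{-2r}(1+x)^{L+4r}$. These piecewise polynomials form a space of dimension at most $c_0n$. Let $P_k$ project onto its image under the formula defining $G_k^\circ$. Then
$$\max_k\|(I-P_k)G_k^\circ\|^2\le \frac{Cn^{-2r}}{nm}\sum_{i,j}(1+\sigma_i^\circ(s_j))^{2L+8r}=O_p(n^{-2r}).$$
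By (3), this is at most $1/m$ with probability tending to one. On that event, (9) gives $Q_k\ge\frac12(I-P_k)$ for all $k$.

Condition on the errors. By (8) and a union bound over $k$, all the events $\mathcal A$ of Lemma 10, for the pairs $(Q_k,k^2\alpha)$, hold with probability tending to one. Sum that lemma over $k$, using $\|w_k\|\le Ck^{-r}$, $r\ge3$ and $\beta\le2$:
$$\sum_k\|\theta_k^\circ-\theta_k\|^2=O_p\Big(\alpha^\beta+\frac{\alpha^{1-1/b}}n+\frac1{nm\alpha^{1+1/b}}\Big). \tag{10}$$

We now pass to $\hat\theta_k$. In the variable $v=(k\sqrt\alpha\,\theta,f/\sqrt m)$, criterion (4) reads $\|y_k-\Gamma v\|_n^2+\|v\|^2$. Its infeasible version has an operator $\Gamma^\circ$ in place of $\Gamma$. By (2) and (7), $\max_k\|\Gamma-\Gamma^\circ\|^2=O_p(m^{2-2r})$. The normal equations give
$$(\Gamma^*\Gamma+I)(\hat v-v^\circ)=(\Gamma-\Gamma^\circ)^*(y_k-\Gamma^\circ v^\circ)-\Gamma^*(\Gamma-\Gamma^\circ)v^\circ .$$
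Hence $\|\hat v-v^\circ\|^2$ is at most $2\|\Gamma-\Gamma^\circ\|^2$ times the minimum of the infeasible criterion. Evaluating that criterion at $(\theta_k,h)$ shows that the minimum has expectation at most $C(m^{-1}+\alpha)$. Consequently
$$\sum_k\|\hat\theta_k-\theta_k^\circ\|^2=O_p(m^{2-2r}/\alpha_0)=O_p(n^{-b}),$$
because $m^{2r-2}\ge m^{4r/3}\ge n^{2b}$.

It remains to evaluate (10). Its first and third terms are equal at $\alpha=(nm)^{-b/(b\beta+b+1)}$. Its second and third terms are equal at $\alpha=m^{-1/2}$. At the smaller of these two values, the third term dominates and equals one of the first two terms of $\rho(n,m)$. Raising $\alpha$ to $\alpha_0$ adds at most $Cn^{-b(\beta\wedge1)}$. Lemma 7 completes the proof. ∎

**Proof of Proposition 2.** We use operators for which $\Pi z$ is the constant function $\langle\theta,z\rangle$. Assumption 2 holds if $\theta=V^{\beta/2}w$ with $\|w\|\le1$, and it suffices to bound the error in estimating $\theta$.

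Let $(\psi_j)$ be an orthonormal basis of $\mathcal F$, let $\xi_j$ be independent standard normal variables, and let $v\in\operatorname{span}(\psi_{p+1},\dots,\psi_{2p})$. We use two designs.

*Design A.* Take $Z=\sum_jj^{-b/2}\xi_j\psi_j$ and $\theta=v$. This is admissible if $\|v\|^2\le(2p)^{-b\beta}$.

*Design B.* Take $2Z=\xi_1(\psi_1+v)+\sum_{j\ge2}j^{-b/2}\xi_j\psi_j$ and $\theta=(\psi_1+v)/4$, with $\|v\|\le1$. Eigenvalue interlacing gives Assumption 1. Since $\theta=V\psi_1$ and $\beta\le2$, Assumption 2 also holds.

(i) Reveal the noiseless values $\langle\theta,Z_i\rangle$. Take $p=2n$ and the prior $v\sim N(0,\delta^2I_p)$. Set $\delta^2=cn^{-b\beta-1}$ in design A and $\delta^2=cn^{-b-1}$ in design B. For small $c$, the prior probability of admissibility tends to one.

Given the regressors, $v$ is Gaussian with covariance at least $c'\delta^2I_p$, with probability tending to one. This is immediate in design A. In design B, the posterior variances are $(\delta^{-2}+j^b\sum_i\xi_{i1}^2)^{-1}$ with $j\le4n$.

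Conditioning further on $n$ affine functions of $v$ leaves at least $n$ eigenvalues no smaller than $c'\delta^2$. By Anderson's inequality, every ball of squared radius $c'n\delta^2/2$ then has posterior probability at most $\Pr(\chi_n^2\le n/2)\to0$. The two designs give the lower bounds $n^{-b\beta}$ and $n^{-b}$.

(ii) Let $t\in\mathbb R^n$, and let $0\le\chi\le1$ be a $C_b^1$ function of $n$ grid vectors. By (6), the derivative in $\tau$ of $E\chi((\mathbf U_i+\tau t_i\mathbf 1)_i)$ is at most $E|\sum t_i\Lambda_i|$ in absolute value. Hence the total variation distance satisfies
$$\mathrm{TV}\big((\mathbf U_i)_i,(\mathbf U_i+t_i\mathbf 1)_i\big)\le\Big(J\sum_it_i^2\Big)^{1/2}. \tag{11}$$

Let the coordinates of $v$ be $\pm\delta$. Suppose that changing one sign moves the law of the sample by at most $1/2$ in total variation. Assouad's lemma (Tsybakov, 2009, Chapter 2) then bounds the maximal expected loss below by $cp\delta^2$. Projecting an estimator onto the convex hull of the parameters reduces its loss and bounds it by $4p\delta^2$. So $p\delta^2$ is also a lower bound in probability.

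In design A, take $p=\lceil(nJ)^{1/(b\beta+b+1)}\rceil$ and $\delta^2=cp^b/(nJ)$. The parameters are admissible for small $c$. By (11), the distance is at most $2\delta(nJp^{-b})^{1/2}\le1/2$. This gives the first term of $\rho(n,J)$.

In design B, take $p=\lceil J^{1/(2b)}\rceil$ and $\delta^2=cp^{-b}/n$. The Kullback–Leibler divergence between the laws of the regressors is at most $2n\delta^2(2p)^b\le Cc$. By (11), the expected distance between the conditional laws of the responses is at most $C\delta(nJp^{-b})^{1/2}\le C\sqrt c$. Pinsker's inequality and a small $c$ give the second term. Part (i) gives the third. ∎

**Proof of Lemma 3.** In both examples $U=g(X)$. Let $F=\nabla g/|\nabla g|^2$, which equals $\sqrt d\,x/|x|^2$ in Example 1 and $e^{-x}$ in Example 2. Both $F$ and its weak derivative $DF$ are square integrable for the standard Gaussian measure. In Example 1 this uses $d\ge5$.

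Put $F_j=F(X(s_j))$ and $\mathbf F=(F_j)_j$. Let $\Sigma$ be the covariance of $\mathbf X=(X(s_j))_j$. Since $F\cdot\nabla g=1$, Gaussian integration by parts gives (6) with $\Lambda=\mathbf F\cdot\Sigma^{-1}\mathbf X-\operatorname{div}\mathbf F$. The variance identity for the Gaussian divergence (Nualart, 2006, Section 1.3) reads
$$E\Lambda^2=E\,\mathbf F\cdot\Sigma^{-1}\mathbf F+E\operatorname{tr}\{(D\mathbf F)^2\}.$$
The second term is at most $mE|DF|^2$. With $\varrho=e^{-1/(2m)}$, the Markov property gives
$$\mathbf F\cdot\Sigma^{-1}\mathbf F=|F_1|^2+\sum_{j<m}\frac{|F_{j+1}-\varrho F_j|^2}{1-\varrho^2}.$$
Expansion in Hermite polynomials gives $E|F_{j+1}-F_j|^2\le2(1-\varrho)E|DF|^2$. Thus $E\Lambda^2\le C(E|F|^2+mE|DF|^2)$.

For the Gaussian error, the same calculation applies with $F$ constant and $\varrho=e^{-1/m}$. ∎

**Proof of Corollary 4.** The lower bounds and the rate in the examples follow from Propositions 1 and 2 and Lemma 3. For the Gaussian error, omit $f$ from (4) and apply Lemmas 7, 9 and 10 with $Q=I$ and $\alpha=n^{-b/(b\beta+b+1)}$.

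An affine estimator has the same conditional mean-square error $\mu$, given the regressors, in Example 1 and under the Gaussian error. The Gaussian lower bound and the conditional Markov inequality show that $\mu\ge cn^{-b\beta/(b\beta+b+1)}$ with probability at least $c$, at some member of the class.

In Example 1, the loss is conditionally a nonnegative polynomial of degree at most four in Gaussian variables. By hypercontractivity its conditional second moment is at most $3^4\mu^2$. The Paley–Zygmund inequality shows that the loss exceeds $\mu/2$ with conditional probability bounded away from zero. ∎

Proposition 5 rests on the following bound for Step 1.

**Lemma 11.** *Suppose that Assumptions 1–4 and (3) hold, and let $\eta=\hat h-h$. For each $\mathcal I=[1/T,T]$ with $T>1$, the quantity $\omega=\sup_{[0,1]\times\mathcal I}|\partial_x\eta|$ satisfies $\omega^2=O_p(m^{-1+2/r})$.*

**Proof.** We have $|A_l(x)|\le C\Delta^r\|x\|_{C^r}$. Also $A_l(x)=\langle x,\phi\rangle_m$ for some $\phi$ with $\|\phi\|_m^2\le C/\Delta$. There are at most $1/\Delta$ windows, and $m^{-1}\le\Delta^{2r+1}$. Lemma 8 therefore gives $E\mathcal R(h)\le C\Delta^{2r-1}$. Since $\mathcal R(\hat h)\le\mathcal R(h)$,
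$$\frac1n\sum_i\sum_lA_l(\eta(\cdot,\hat\sigma_i))^2\le4\mathcal R(h)=O_p(\Delta^{2r-1}). \tag{12}$$

We next show that many curves fluctuate near every point of $[0,1]\times\mathcal I$. Place consecutive cells of length $\sqrt\Delta$ in $\mathcal I$. Call a curve *good* for a cell and a window $l$ if

- its estimate $\hat\sigma$ stays within $D\sqrt\Delta$ of the center of the cell throughout the window, and
- $|A_l(\hat\sigma)|\ge c_1\sqrt\Delta$.

For suitable constants $D$ and $c_1$, we claim that this has probability at least $c\sqrt\Delta$.

Let the window start at $t$. Taylor's formula, Assumption 3, Lemma 8 and $m^{-1/4}\le\Delta$ give, within the window,
$$\partial_xh(t,\sigma(t))\,\{\hat\sigma(s_j)-\sigma(t)\}=\sigma(t)\{B(s_j)-B(t)\}+O_q(\Delta).$$
The largest remainder exceeds $\Delta^{3/4}$ with probability at most $C_qm\Delta^{q/4}$. This is $o(\sqrt\Delta)$ for large $q$.

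By Assumption 4, $\sigma(t)$ falls in the cell with probability at least $c\sqrt\Delta$. On that event, $|\sigma(t)/\partial_xh|$ lies between two positive constants.

The variable $A_l(B)$ is a centered Gaussian combination of increments after $t$. Its last $\ell$ increments have absolute weights $1,(\ell-1)/\ell,\dots,1/\ell$, so its variance is at least $\Delta/3$. Thus, independently of $\mathcal G_t$ and with probability at least $1/2$, we have both $|A_l(B)|\ge c\sqrt\Delta$ and $\max_j|B(s_j)-B(t)|\le C\sqrt\Delta$. This proves the claim.

By (3), $\Delta\ge1/n$. Chernoff's inequality and a union bound now show that, with probability tending to one, every pair of a cell and a window has at least $cn\sqrt\Delta$ good curves.

Let $\omega$ be attained at $(s_0,x_0)$. Choose a window within $C\Delta$ of $s_0$. Choose a cell whose center is within $C\sqrt\Delta$ of $x_0$ and at least $D\sqrt\Delta$ from the endpoints of $\mathcal I$. For each good curve, throughout the window,
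$$\eta(s_j,\hat\sigma(s_j))=\eta(s_j,x_0)+\partial_x\eta(s_0,x_0)\{\hat\sigma(s_j)-x_0\}+O(\Delta\omega_1),$$
where $\omega_1$ is the supremum of the norm of the gradient of $\partial_x\eta$ on $[0,1]\times\mathcal I$.

By (2), $\partial_x\eta$ is bounded in $C^{2r-1}$ on this rectangle. The Landau–Kolmogorov inequality gives $\omega_1\le C(\omega/\delta+\delta^{2r-2})$ for $0<\delta\le1$. Take $\delta$ to be a large multiple of $\sqrt\Delta$. Applying $A_l$, we obtain for each good curve
$$|A_l(\eta(\cdot,\hat\sigma))|\ge\tfrac12c_1\omega\sqrt\Delta-C\Delta^r .$$
Together with (12), this gives
$$\sqrt\Delta\,\big(\tfrac12c_1\omega\sqrt\Delta-C\Delta^r\big)_+^2=O_p(\Delta^{2r-1}).$$
Hence $\omega^2=O_p(\Delta^{2r-5/2})$, and $\Delta^{2r-5/2}\le Cm^{-1+2/r}$. ∎

**Proof of Proposition 5.** Let $\epsilon_k=Q(u_k-G_k\hat h)$. We first show that
$$\sum_kk^{-2}\|\epsilon_k\|_n^2=O_p(1/\tilde m). \tag{13}$$
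If $h$ is known, this follows from Lemma 8.

Suppose that $h$ is unknown. By Lemma 8 and a union bound, $\max_j|\hat\sigma(s_j)-\sigma(s_j)|\to0$ in probability. Since $\sigma$ is continuous and positive, there is $T>1$ such that $\hat\sigma$ leaves $[1/T,T]$ with probability at most $c_0/2$. With probability tending to one, all retained curves then stay in this interval.

On that interval, $|\eta(s,x)-\eta(s,1)|\le T\omega$. The function $\eta(s,1)$ contributes a constant vector to $G_k\eta$, which $Q$ annihilates. So $\|QG_k\eta\|_n\le T\omega$ for every $k$. Lemmas 8 and 11 give (13).

The projection $I-Q$ has rank $\lfloor c_0n\rfloor+1$ and is determined by the discarded set. By Lemma 9(b) and (c), (8) holds for all such sets simultaneously with probability tending to one. This uses only the marginal law of $Z$. With $S=\mathbf Z^*Q\mathbf Z$, we thus have
$$S+\alpha_0\ge\tfrac12(V+\alpha_0),\qquad \hat V\le\tfrac52(S+\alpha_0).$$
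Since $\bar\theta_k-\theta_k=(S+\alpha_0)^{-1}(\mathbf Z^*Q\epsilon_k-\alpha_0\theta_k)$, it follows that
$$\|\hat V^{1/2}(\bar\theta_k-\theta_k)\|^2\le C\|\epsilon_k\|_n^2+C\alpha_0^{1+(\beta\wedge1)}.$$
Therefore
$$\|\hat\theta_k-\theta_k\|^2\le2\|\hat V(\hat V+k^2\alpha)^{-1}\theta_k-\theta_k\|^2+\frac{C\big(\|\epsilon_k\|_n^2+\alpha_0^{1+(\beta\wedge1)}\big)}{k^2\alpha}.$$
Bound the first term by Lemma 10 with identity weight and $u=0$. Summing over $k$ and using (13) and Lemma 7, we obtain
$$\|\hat\Pi^e-\Pi\|_{HS}^2=O_p\Big(\alpha^\beta+\frac{\alpha^{1-1/b}}n+\frac1{\tilde m\alpha}+n^{-b(\beta\wedge1)}\Big).$$
If $\beta\le1$, the second term is at most $C\alpha\le C\alpha^\beta$. If $m\le n^{3/2}$, it is at most $1/n\le\tilde m^{-\beta/(\beta+1)}$. The stated choice of $\alpha$ gives the result. ∎

**Proof of Proposition 6.** The second term of $\rho^e$ comes from Proposition 2(i). For the first, let $\lambda=p^{-b}$, where $p$ is the least integer for which $t=(2\lambda^{\beta+1})^{1/2}$ satisfies $t\sqrt J\le1/2$. Then $\lambda\asymp J^{-1/(\beta+1)}$.

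Let $P$ be the law of $\mathbf U$, and let $\mathcal T$ translate measures by $t\mathbf 1$. By (11), $P\wedge\mathcal T^{-1}P$ has mass at least $1/2$. Rescale it to a measure $\gamma$ of mass $1/4$. Then $\gamma\le P/2$ and $\mathcal T\gamma\le P/2$.

Define the law of a pair $(\xi,\mathbf u)$ by assigning the measures
$$\gamma,\qquad \mathcal T\gamma,\qquad P-\gamma-\mathcal T\gamma$$
to $\xi=1$, $\xi=-1$ and $\xi=0$ respectively. Adding $t\xi\mathbf 1$ exchanges the first two measures. Hence both $\mathbf u$ and $\mathbf u+t\xi\mathbf 1$ have law $P$.

Set
$$Z=\sqrt{2\lambda}\,\xi\psi_p+\sum_{j\ne p}j^{-b/2}\xi_j\psi_j,$$
where the $\xi_j$ are standard normal, mutually independent, and independent of $(\xi,\mathbf u)$. Assumption 1 holds because $E\xi^2=1/2$ and $Ee^{x\xi}=\cosh^2(x/2)\le e^{x^2/4}$.

Consider two structures. The first has $\Pi=0$ and grid error $\mathbf u+t\xi\mathbf 1$. The second has $\Pi z\equiv\lambda^{\beta/2}\langle\psi_p,z\rangle$, so that $\Pi Z\equiv t\xi$, and grid error $\mathbf u$. In each, complete the error path by drawing from the conditional law of $U$ given its grid values.

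Both structures satisfy Assumptions 1 and 2 and have exactly the prescribed error law. They generate the same observations, and their operators are at squared distance $\lambda^\beta$. Every estimator therefore has loss at least $\lambda^\beta/4$, with probability at least $1/2$, under one of them. ∎

## References

Benatia, D., Carrasco, M., Florens, J.-P., 2017. Functional linear regression with functional response. J. Econometrics 201, 269–291.

Blanchard, G., Mücke, N., 2018. Optimal rates for regularization of statistical inverse learning problems. Found. Comput. Math. 18, 971–1013.

Cai, T.T., Yuan, M., 2011. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. Ann. Statist. 39, 2330–2355.

Caponnetto, A., De Vito, E., 2007. Optimal rates for the regularized least-squares algorithm. Found. Comput. Math. 7, 331–368.

Cui, H., Loureiro, B., Krzakala, F., Zdeborová, L., 2021. Generalization error rates in kernel regression: the crossover from the noiseless to noisy regime. arXiv:2105.15004.

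Dohnal, G., 1987. On estimating the diffusion coefficient. J. Appl. Probab. 24, 105–114.

Florens, J.-P., Van Bellegem, S., 2015. Instrumental variable estimation in functional linear models. J. Econometrics 186, 465–476.

Genon-Catalot, V., Jacod, J., 1993. On the estimation of the diffusion coefficient for multi-dimensional diffusion processes. Ann. Inst. H. Poincaré Probab. Statist. 29, 119–151.

Hall, P., Horowitz, J.L., 2007. Methodology and convergence rates for functional linear regression. Ann. Statist. 35, 70–91.

Im, K.S., Schmidt, P., 2008. More efficient estimation under non-normality when higher moments do not depend on the regressors, using residual augmented least squares. J. Econometrics 144, 219–233.

Imaizumi, M., Kato, K., 2018. PCA-based estimation for functional linear regression with functional responses. J. Multivariate Anal. 163, 15–36.

Istas, J., Lang, G., 1997. Quadratic variations and estimation of the local Hölder index of a Gaussian process. Ann. Inst. H. Poincaré Probab. Statist. 33, 407–436.

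Jacod, J., Rosenbaum, M., 2013. Quarticity and other functionals of volatility: efficient estimation. Ann. Statist. 41, 1462–1484.

Koltchinskii, V., Lounici, K., 2017. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli 23, 110–133.

Lewbel, A., 2012. Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. J. Bus. Econom. Statist. 30, 67–80.

Meunier, D., Shen, Z., Mollenhauer, M., Gretton, A., Li, Z., 2024. Optimal rates for vector-valued spectral regularization learning algorithms. Adv. Neural Inf. Process. Syst. 37.

Nualart, D., 2006. The Malliavin Calculus and Related Topics, second ed. Springer, Berlin.

Rigobon, R., 2003. Identification through heteroskedasticity. Rev. Econ. Stat. 85, 777–792.

Seong, D., Seo, W.-K., 2021. Functional instrumental variable regression with an application to estimating the impact of immigration on native wages. arXiv:2110.12722.

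Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

Yan, S., Yao, F., 2026. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.
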